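# A Short Convergence Proof for Probabilistic Variance-Reduced Shuffling Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shuffling gradient algorithms with variance reduction find stationary points of smooth nonconvex finite sums with a constant step size. Jiang, Zeng, and So obtained an $\mathcal O(1/K)$ rate over $K$ epochs for such an algorithm, whose reference point is refreshed with probability $p$ in each epoch. This paper gives a shorter proof of their theorem. A single deterministic lemma compares the inner iterates with the line segment joining the endpoints of the epoch. The triangle inequality then shows that the algorithm is gradient descent with a small relative error in mean square, and no Lyapunov function is needed. The rate holds in expectation and almost surely for arbitrary permutations. The proof covers every step size of the original theorem and removes its implicit restriction $p>1/2$.

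**Key Words:** Random reshuffling, Variance reduction, Inexact gradient descent, Nonconvex optimization

## 1 Introduction

Many learning and signal processing tasks amount to minimizing an average of smooth nonconvex functions. Shuffling gradient algorithms do so by visiting each function once per epoch. Their individual steps are biased, so the usual analysis treats a whole epoch as one inexact gradient step and bounds the squared deviations of the inner iterates [1, 2]. With a constant step size, the resulting guarantees contain an error term that does not vanish.

Variance reduction removes this term. The SVRG estimator [3] corrects each component gradient by means of a reference point, and its loopless version [4] refreshes that point at random times. For shuffling algorithms that refresh it in every epoch, the works [5–7] established convergence on nonconvex problems. The work [5] also proposed a variant with random refreshes and analyzed it under strong convexity.

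The closest work is that of Jiang, Zeng, and So [8], who proposed the probabilistic variance-reduced shuffling gradient (PVR-RG) algorithm and obtained an $\mathcal O(1/K)$ rate for nonconvex problems. Their proof, the only one of that theorem known to us, has three lemmas followed by a Lyapunov argument. Most of the effort goes into bounding the squared inner deviations by the gradient norm and the distance to the reference point, and then into balancing three coefficients. This paper shows that both computations can be avoided. It makes two contributions.

- It proves the main theorem of [8] from one lemma that involves no probability. The inner iterates are measured against the actual displacement of the epoch, which makes the full gradient at the reference point cancel. The theorem then reduces to a quadratic inequality in one unknown.
- The same proof allows any $p\in(0,1]$ and any step size $\eta$ with $\eta L\le\min\{1/2,\sqrt{p/3}\}$, where $L$ is the smoothness constant. This range contains that of [8]. The rate is established both in expectation and almost surely.

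Several ingredients have precedents. The cancellation of the SVRG corrections over an epoch, and the factor $1-p$ gained from a refresh, are used in [8] and are derived again below. Centered partial sums of gradients appear in the study of data orderings [9] and random reshuffling [10]. Here they are applied to the directions that the algorithm actually takes. Gradient descent with relative errors is classical [11], and working with norms of whole sequences follows the small-gain approach used in [12].

Section 2 recalls the algorithm and the statement to be proved, and Section 3 contains the proof. Section 4 shows by an example that the statement must be read probabilistically. Section 5 concludes.

### 1.1 Notation

Let $[n]=\{0,\dots,n-1\}$, and let $\|\cdot\|$ be the Euclidean norm. The point $x_k^i$ is the $i$th inner iterate of epoch $k$. For a sequence $u=(u_k)$ of random vectors or scalars, write

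$$
\|u\|_K\triangleq\Big(\sum_{k=1}^K\mathbb E\|u_k\|^2\Big)^{1/2}.
$$

This is an $L^2$ norm, so it obeys the triangle and Cauchy–Schwarz inequalities.

## 2 Problem Description and Algorithm

Consider the problem

$$
\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i\in[n]}f_i(x),
$$

where the $f_i$ are smooth and possibly nonconvex. The algorithm of [8] is as follows.

---

**Algorithm 1** PVR-RG [8]

**Input:** arbitrary $x_1,\tau_0\in\mathbb R^d$, step size $\eta>0$, probability $p$.

**For** $k=1,2,\dots$:

1. Draw $\xi_k\sim\mathrm{Bernoulli}(p)$ independently of the earlier epochs. Set $\tau_k=x_k$ if $\xi_k=1$, and $\tau_k=\tau_{k-1}$ otherwise.
2. Choose any deterministic or random permutation $(\pi_k^0,\dots,\pi_k^{n-1})$ of $[n]$.
3. Starting from $x_k^0=x_k$, compute for $i=0,\dots,n-1$
$$
g_k^i=\nabla f_{\pi_k^i}(x_k^i)-\nabla f_{\pi_k^i}(\tau_k)+\nabla f(\tau_k),\qquad x_k^{i+1}=x_k^i-\frac\eta n g_k^i .
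$$
4. Set $x_{k+1}=x_k^n$.

---

Theorem 3.1 of [8] states that, under Assumption 3.1 below, if $p\in(0,1)$ and

$$
0<\eta<\min\left\{\frac{(2p-1)(2-p)}{2L^2(1-p)},\ \frac1{2L\sqrt{2-p}},\ \frac1{L+4-4p}\right\},\tag{1}
$$

then

$$
\frac1K\sum_{k=1}^K\big(\|\nabla f(x_k)\|^2+\|x_{k+1}-x_k\|^2\big)=\mathcal O\Big(\frac1K\Big).\tag{2}
$$

We prove (2) for all $p\in(0,1]$ under the condition

$$
0<\eta L\le\min\big\{1/2,\ \sqrt{p/3}\big\}.\tag{3}
$$

**Remark 2.1.** *Condition (1) implies (3). The first bound in (1) forces $p>1/2$, so $p(2-p)>3/4$. The second then gives $\eta^2L^2<\frac1{4(2-p)}\le\min\{\frac14,\frac p3\}$.*

**Remark 2.2.** *The left side of (2) is random. The statement in [8] contains no expectation, although its proof averages over the refresh step. We therefore prove both readings: (2) holds in expectation, and it holds almost surely with a constant that depends on the sample path.*

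## 3 Theoretical Analysis

The only assumption is the one made in [8].

**Assumption 3.1.** *Every $f_i$ is bounded below and has an $L$-Lipschitz gradient.*

It follows that $F\triangleq f(x_1)-\inf f$ is finite and that

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2\qquad\text{for all }x,y\in\mathbb R^d.\tag{4}
$$

For $k\ge1$, define

$$
\Delta_k\triangleq x_{k+1}-x_k,\qquad e_k\triangleq\Delta_k+\eta\nabla f(x_k),\qquad r_k\triangleq\|\Delta_k\|+\|x_k-\tau_k\|,
$$

and let $r_0\triangleq\|x_1-\tau_0\|$. Thus $e_k$ is the difference between epoch $k$ and an exact gradient step. The following lemma bounds it on every sample path.

**Lemma 3.1.** *Under Assumption 3.1, if $\eta L\le1/2$, then for every $k\ge1$,*

$$
\|e_k\|\le\frac{\eta L}2\|\Delta_k\|+\frac{2\eta^2L^2}3\,r_k .
$$

*Proof.* Let $R=\max_{i\in[n]}\|x_k^i-\tau_k\|$. Every $g_k^j$ lies within $LR$ of $\nabla f(\tau_k)$, so any two of them differ by at most $2LR$. For $i\in[n]$, the update rule gives

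$$
x_k^i-x_k-\frac in\Delta_k=\frac\eta{n^2}\Big(i\sum_{l=0}^{n-1}g_k^l-n\sum_{j=0}^{i-1}g_k^j\Big)=\frac\eta{n^2}\sum_{j=0}^{i-1}\sum_{l=i}^{n-1}\big(g_k^l-g_k^j\big).
$$

The double sum has $i(n-i)\le n^2/4$ terms. Hence

$$
\|x_k^i-x_k\|\le\frac in\|\Delta_k\|+\frac{\eta L}2R.\tag{5}
$$

Adding $\|x_k-\tau_k\|$ and maximizing over $i$ gives $R\le r_k+R/4$, that is, $R\le4r_k/3$.

Since $\pi_k$ is a permutation, the terms involving $\tau_k$ cancel in $\sum_i g_k^i$. Using smoothness and then (5), we obtain

$$
\|e_k\|=\frac\eta n\Big\|\sum_{i\in[n]}\big(\nabla f_{\pi_k^i}(x_k)-\nabla f_{\pi_k^i}(x_k^i)\big)\Big\|\le\eta L\Big(\frac12\|\Delta_k\|+\frac{\eta L}2R\Big).
$$

Substituting $R\le 4r_k/3$ completes the proof. □

The convergence rate follows by taking the norm $\|\cdot\|_K$ in this lemma.

**Theorem 3.1.** *Let Assumption 3.1 hold, let $p\in(0,1]$, and let $\eta$ satisfy (3), as it does whenever (1) holds. Put $C\triangleq\sqrt{18\eta F}+9r_0$. Then, for every $K\ge1$,*

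$$
\sum_{k=1}^K\mathbb E\|x_{k+1}-x_k\|^2\le C^2,\qquad\sum_{k=1}^K\mathbb E\|\nabla f(x_k)\|^2\le\frac{4C^2}{\eta^2}.\tag{6}
$$

*Consequently, (2) holds in expectation and almost surely.*

*Proof.* The first $K$ epochs have finitely many possible outcomes, so all norms below are finite. Write $S=\|\Delta\|_K$.

The refresh rule gives $\|x_k-\tau_k\|=(1-\xi_k)\|x_k-\tau_{k-1}\|\le(1-\xi_k)r_{k-1}$. Since $\xi_k$ is independent of $r_{k-1}$, we have $\mathbb E\|x_k-\tau_k\|^2\le(1-p)\,\mathbb E r_{k-1}^2$. By the triangle inequality,

$$
\|r\|_K\le S+\sqrt{1-p}\,\big(r_0+\|r\|_K\big)\le S+r_0+\Big(1-\frac p2\Big)\|r\|_K .
$$

Thus $p\|r\|_K\le2(S+r_0)$, and Lemma 3.1 with (3) yields

$$
\|e\|_K\le\frac14S+\frac{2p}9\|r\|_K\le\frac{25}{36}S+\frac49r_0.\tag{7}
$$

Next, substituting $\eta\nabla f(x_k)=e_k-\Delta_k$ and $\eta L\le1/2$ into (4) gives

$$
\eta\big(f(x_{k+1})-f(x_k)\big)\le\langle e_k,\Delta_k\rangle-\frac34\|\Delta_k\|^2 .
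$$

Sum over $k\le K$, take expectations, and apply the Cauchy–Schwarz inequality and (7):

$$
-\eta F\le\|e\|_K\,S-\frac34S^2\le\frac49r_0S-\frac1{18}S^2 .
$$

Hence $S(S-8r_0)\le18\eta F$, and so $S\le\sqrt{18\eta F}+8r_0\le C$. By (7) again, the sequence $\eta\nabla f(x_k)=e_k-\Delta_k$ has norm $\|e-\Delta\|_K\le2S+r_0\le2C$. This proves (6), and dividing by $K$ gives (2) in expectation.

Finally, by (6) and monotone convergence, $Z\triangleq\sum_{k\ge1}(\|\nabla f(x_k)\|^2+\|\Delta_k\|^2)$ has finite expectation. It is therefore finite almost surely, and the left side of (2) is at most $Z/K$ for every $K$. □

The complexity bound of [8] follows on the larger parameter range.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, Algorithm 1 reaches $\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x_k)\|^2\le\epsilon^2$ with $\mathcal O(n\epsilon^{-2})$ component gradient evaluations. If $\tau_0=x_1$ and $\eta=\sqrt p/(2L)$, then any number of epochs $K\ge144LF/(\sqrt p\,\epsilon^2)$ suffices.*

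*Proof.* An epoch uses at most $3n$ component gradients, and by (6) it suffices to take $K\ge4C^2/(\eta\epsilon)^2$. The stated step size satisfies (3), and for $\tau_0=x_1$ it gives $4C^2/\eta^2=72F/\eta=144LF/\sqrt p$. □

**Remark 3.1.** *The saving over [8] comes from (5). Lemma 3.3 of [8] bounds the directions $g_k^j$ one at a time. This brings in $\nabla f(\tau_k)$, which is then related to $\nabla f(x_k)$ separately for each outcome of the refresh. The gradient, the displacement, and the distance to the reference point must afterwards be balanced in a Lyapunov inequality, which produces the three bounds in (1). Estimate (5) uses only differences of directions, so no gradient norm appears. The sole unknown is then $S$, and the balance reduces to $25/36<3/4$.*

## 4 Example

This section shows that the random constant $Z$ cannot be replaced by a deterministic one when $p<1$. It is not needed for the proof above.

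Take $d=1$, $n=2$, $f_0(x)=0$, and $f_1(x)=x^2/2$. Then $f(x)=x^2/4$, and Assumption 3.1 holds with $L=1$. Let $x_1=\tau_0=1$, use the order $(0,1)$ in every epoch, and choose any $\eta\in(0,1/2]$.

With probability $(1-p)^K>0$, no refresh occurs in the first $K$ epochs. On this event, $g_k^0=1/2$ and $g_k^1=x_k-\eta/4-1/2$ for $k\le K$, so

$$
x_{k+1}-\frac\eta4=\Big(1-\frac\eta2\Big)\Big(x_k-\frac\eta4\Big).
$$

Therefore $x_k\ge\eta/4$ for all $k\le K$, and

$$
\frac1K\sum_{k=1}^K|\nabla f(x_k)|^2\ge\frac{\eta^2}{64}.
$$

Since $K$ is arbitrary, no deterministic $M$ makes the left side of (2) at most $M/K$ almost surely for all $K$. The probabilistic qualifications in Theorem 3.1 are thus necessary.

## 5 Conclusion

This paper gave a short proof of the $\mathcal O(1/K)$ convergence theorem of Jiang, Zeng, and So for PVR-RG. Comparing each epoch with the segment between its endpoints bounds the error of the epoch without any gradient norm, and the descent inequality then yields the rate. The argument covers the original step sizes and extends to all refresh probabilities. Whether the factor $\sqrt p$ in (3) can be improved is left open.
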